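\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Personal Heads Mislead Sharpness-Aware Minimization: Exact Condition-Number Thresholds for Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Differentially private federated learning loses accuracy because client updates are clipped and perturbed. DP$^2$-FedSAM addresses this loss by letting each client fit a personal head, freeze it, and train the shared extractor with sharpness-aware minimization (SAM). We ask whether this procedure finds an extractor that is optimal for every client, when one exists. The answer depends on the condition number $\kappa$ of the local losses, and we determine the exact thresholds. For quadratic losses the threshold is $17+12\sqrt2\approx33.97$, for every positive SAM radius and every number of local steps. Below it, the method reaches any accuracy with a nearly optimal number of clients under concentrated differential privacy. Above it, the method can stall however small the learning rate, and can diverge when local training is long. For general smooth strongly convex losses with exact local training, the threshold is $9+4\sqrt5\approx17.94$. We also give a linear regression problem that SAM alone and personal heads alone both solve privately, while their combination incurs an arbitrarily large excess loss. Refitting the head at the SAM ascent point removes this failure.
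\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Federated learning (FL) trains a model from updates that clients compute on their own data. Since the updates can expose that data, client-level differential privacy (DP) is enforced by clipping them and adding Gaussian noise~\cite{mcmahan}. Both operations reduce accuracy. Two known remedies are to share only a representation extractor, leaving a personal head on each client~\cite{fedrep,centaur}, and to train locally with sharpness-aware minimization (SAM)~\cite{sam,dpfedsam}.

Zhang, Guo, and Gong~\cite{source} combine the two in DP$^2$-FedSAM. In each round a client trains its head, freezes it, and then runs SAM on the extractor. They argue that the heads absorb the heterogeneity, so that clients agree on the extractor and send short updates that suffer little from clipping.

However, what survives clipping is the \emph{direction} of an update, and agreement on the best extractor does not determine this direction. The gradient at the start of local training reflects the curvature of the loss with the head \emph{refitted}. The SAM ascent step and all later local steps use the curvature with the head \emph{frozen}. These two matrices need not commute. This suggests a basic question: \emph{if all clients have the same optimal extractor, does DP$^2$-FedSAM move toward it?}

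We answer this question for convex losses, with exact gradients and fully trained heads. The closest existing guarantees either limit the total length of local training~\cite{source,pillutla,chen} or use one shared gradient per round~\cite{fedrep,ffgg}. Ours allow any number of local steps, under a condition that cannot be relaxed. We make the following contributions.
\begin{itemize}
\item For quadratic losses with condition number $\kappa$, we prove that the threshold for convergence is $\kappa_{\rm Q}=17+12\sqrt2$ (Theorems~\ref{th:below} and~\ref{th:above}). The proof rests on a sharp inequality between a block of a positive definite matrix and its Schur complement.
\item For general smooth strongly convex losses with exact local training, we prove that the threshold is $\kappa_{\rm G}=9+4\sqrt5$ (Theorem~\ref{th:general}).
\item Below either threshold, we show that $\tilde{\mathcal O}(\sqrt{d\log(1/\alpha)/\rho})$ clients suffice to learn a common $d$-dimensional extractor to accuracy $\alpha$ under $\rho$-concentrated DP. For fixed $\kappa$, this is nearly optimal (Theorem~\ref{th:private}).
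\item We exhibit a problem on which each ingredient of DP$^2$-FedSAM succeeds alone, but the combination fails from an open set of initial points, with clipping and noise present. We also give a repair (Theorems~\ref{th:fail} and~\ref{th:ablation}).
\end{itemize}

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:method} explains the mechanism. Section~\ref{sec:theory} establishes the thresholds and the privacy guarantee. Section~\ref{sec:eval} compares the method with its baselines. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and conclude.

\section{Preliminaries}\label{sec:pre}
\begin{table}[t]
\caption{Notation.}\label{tab:not}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$N$, $T$ & Numbers of clients and rounds\\
$\phi\in\mathbb R^d$, $h$ & Shared extractor, personal head\\
$x=\phi-\phi^*$ & Error of the extractor\\
$\eta$, $\tau$, $q$ & Learning rate, local steps, SAM radius\\
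$C_t$, $\sigma$ & Clipping threshold, noise multiplier\\
$\mu$, $L$, $\kappa=L/\mu$ & Convexity, smoothness, condition number\\
$A$, $S$ & Curvature with frozen and refitted head\\
\bottomrule
\end{tabular}
\end{table}

\subsection{DP$^2$-FedSAM}
Client $i$ has a loss $F_i(\phi,h)$. The goal is to minimize the average of the \emph{refitted losses} $G_i(\phi)=\min_hF_i(\phi,h)$. Table~\ref{tab:not} lists the main symbols. We write $\nn(g)=g/\norm g$, with $\nn(0)=0$, and $\clip(\Delta,C)=\min\{\norm\Delta,C\}\,\nn(\Delta)$.

Algorithm~\ref{alg} is the method of~\cite{source} with exact gradients, full participation, and fully trained heads. The clipping threshold may depend on the round. In our quadratic counterexamples the head is a scalar, so a single gradient step of size $1/\partial_h^2F_i$ trains it fully. Setting $q=0$ gives a private form of FedRep~\cite{fedrep}, the baseline called CENTAUR in~\cite{source}. Sharing all parameters gives DP-FedSAM~\cite{dpfedsam}.

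\begin{algorithm}[t]
\caption{Round $t$ of DP$^2$-FedSAM~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\FOR{each client $i$}
\STATE $h_i\gets\arg\min_hF_i(\phi^t,h)$ and $\phi_0\gets\phi^t$
\FOR{$s=0,\dots,\tau-1$}
\STATE $g_s\gets\nabla_\phi F_i(\phi_s,h_i)$
\STATE $\phi_{s+1}\gets\phi_s-\eta\nabla_\phi F_i(\phi_s+q\,\nn(g_s),h_i)$
\ENDFOR
\STATE $\Delta_i\gets\phi_\tau-\phi^t$
\ENDFOR
\STATE Draw $\xi^t\sim\mathcal N(0,I_d)$
\STATE $\phi^{t+1}\gets\phi^t+\frac1N\big(\sum_i\clip(\Delta_i,C_t)+\sigma C_t\xi^t\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Attack Model and Differential Privacy}
The adversary observes every global extractor $\phi^t$. Individual updates are hidden, for example by a trusted server, and heads stay on the devices. Two datasets are neighbors if one is obtained from the other by replacing the data of one client.

\begin{definition}[$\rho$-zCDP~\cite{bun}]
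A mechanism is $\rho$-zero-concentrated DP if, for every $a>1$, the R\'enyi divergence of order $a$ between its outputs on neighboring datasets is at most $\rho a$.
\end{definition}

\begin{lemma}[Properties of zCDP~\cite{bun}]\label{lem:dp}
Adding $\mathcal N(0,\nu^2I)$ to a query of $\ell_2$-sensitivity $\psi$ is $\psi^2/(2\nu^2)$-zCDP, and these parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Its outputs on datasets that differ in $n$ clients have Kullback--Leibler divergence at most $\rho n^2$.
\end{lemma}

\subsection{Smooth Strongly Convex Interpolation}
We use the following theorem of Taylor, Hendrickx, and Glineur, rearranged into a symmetric form.

\begin{lemma}[Interpolation~{\cite[Theorem 4]{thg}}]\label{lem:interp}
Let $0<\mu<L$. Given finitely many triples $(\theta_j,\Gamma_j,f_j)$, put
\begin{multline*}
U_{jl}=(L+\mu)\ip{\Gamma_j-\Gamma_l}{\theta_j-\theta_l}\\
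-\norm{\Gamma_j-\Gamma_l}^2-\mu L\norm{\theta_j-\theta_l}^2 .
\end{multline*}
There is a $\mu$-strongly convex, $L$-smooth $F$ with $F(\theta_j)=f_j$ and $\nabla F(\theta_j)=\Gamma_j$ if and only if, for all $j,l$,
\begin{equation}\label{eq:interp}
\big|f_j-f_l-\tfrac12\ip{\Gamma_j+\Gamma_l}{\theta_j-\theta_l}\big|\le\frac{U_{jl}}{2(L-\mu)} .
\end{equation}
\end{lemma}

\section{Methodology}\label{sec:method}
We first state the property that clipped updates need. We then explain how a frozen head can destroy it.

\subsection{Clipping Preserves Directions}
Let $\phi^*$ be the target extractor and $x=\phi-\phi^*$. An update that makes an acute angle with $-x$ still does so after clipping. This motivates the following definition.

\begin{definition}[Alignment]
Let $0<\gamma\le1$, $\beta>0$, and $r_0\ge0$. The updates are \emph{$(\gamma,\beta,r_0)$-aligned} if
\[
\frac1N\sum_{i}\ip{x}{\clip(\Delta_i,C)}\le-\gamma C\norm x
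\]
whenever $\norm x\ge r_0$ and $0<C\le\beta\norm x$.
\end{definition}

Theorem~\ref{th:private} shows that aligned updates reach accuracy $4r_0$ privately, and any positive accuracy if $r_0=0$.

\subsection{A Frozen Head Turns the Update}
Consider a quadratic client whose optimal extractor is $\phi^*$ and whose Hessian in $(\phi,h)$ is $H\succ0$. Define
\[
A=H_{\phi\phi},\qquad S=H_{\phi\phi}-H_{\phi h}H_{hh}^{-1}H_{h\phi}.
\]
After the head is trained, the extractor gradient is $g_0=Sx$. With the head frozen, moving the extractor by $y$ changes this gradient by $Ay$. One local step therefore gives
\begin{equation}\label{eq:one}
\Delta=-\eta\big(Sx+qA\,\nn(Sx)\big).
\end{equation}

\begin{remark}\textbf{Either ingredient alone points toward the optimum.}
Without SAM, $\ip{x}{-\Delta}=\eta\ip{x}{Sx}>0$. Without a head, $A=S$, and SAM adds the positive term $\eta q\norm{Sx}$.
\end{remark}

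\begin{remark}\textbf{Their combination need not.}
The SAM term has the sign of $\ip{Ax}{Sx}$, which can be negative. It does not shrink with $x$, so it can dominate near the optimum. A smaller $\eta$ or $C$ only rescales the update.
\end{remark}

\subsection{Refitting at the Ascent Point}
The mismatch disappears if the client retrains its head before each of the two gradient evaluations of SAM. This is SAM applied to $G_i$, and it replaces $A$ by $S$ in~\eqref{eq:one}. We call this variant \emph{refitted SAM}. For $\tau=1$ it costs one more head fit per round. Communication and privacy are unchanged.

\section{Theoretical Analysis}\label{sec:theory}
This section uses two assumptions. We prove the key inequalities here and defer the remaining estimates to the appendices.

\begin{assumption}[Conditioning]\label{as:cond}
Each $F_i$ is $\mu$-strongly convex and $L$-smooth jointly in $(\phi,h)$.
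\end{assumption}

\begin{assumption}[Shared Extractor]\label{as:shared}
The minimizer $(\phi_i^*,h_i^*)$ of each $F_i$ satisfies $\norm{\phi_i^*-\phi^*}\le\zeta$.
\end{assumption}

The optimal heads may differ arbitrarily. The case $\zeta=0$ is the one in our question. We set
\[
c=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.
\]
Then $c<2$ exactly when $\sqrt\kappa+1/\sqrt\kappa<6$, that is, when $\kappa<\kappa_{\rm Q}$. Multiplying the losses by a constant and dividing $\eta$ by it leaves the iterates unchanged. In proofs we may therefore normalize $\mu L=1$, which gives $L+\mu=4c-2$.

\subsection{Convergence Analysis}
\subsubsection{Technical Challenges}
There are two difficulties. First, $A$ and $S^{-1}$ are the extractor blocks of $H$ and $H^{-1}$, so both $A$ and $S$ have spectrum in $[\mu,L]$. Each can turn a vector by $\arcsin\frac{\kappa-1}{\kappa+1}$. Adding the two angles recovers the classical condition for Jordan products~\cite{strang}, which here is $\kappa<3+2\sqrt2$. The true threshold is the square of this number, and reaching it requires using that $A$ and $S$ come from the same $H$.

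Second, several SAM steps form a nonlinear and discontinuous map. We show that this map is, up to a small error, a spectral filter from the following class, and we prove one inequality for the whole class.

\begin{definition}
A function $p:[\mu,L]\to(0,\infty)$ is \emph{admissible} if $ap(a)$ is nondecreasing and $p(a)/a$ is nonincreasing. Equivalently, $p(a)/p(a')$ always lies between $a/a'$ and $a'/a$.
\end{definition}

\subsubsection{Quadratic Losses}
\begin{lemma}[Local Training Is a Filter]\label{lem:filter}
Consider a quadratic client satisfying Assumption~\ref{as:cond}, and let $\eta L\le1/2$. Then $\norm{g_s}\le\max\{\norm{g_0},3\eta qL^2\}$ for all $s$, and at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Delta=-p(A)g_0$ for an admissible $p$ with $1-(1-\eta a)^\tau\le ap(a)\le1$, and $\norm{g_0}\ge\tau\eta q\mu^2$.
\item[(b)] $\norm{\Delta+A^{-1}g_0}\le3\kappa\eta Lq$.
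\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $g_\tau$ be the gradient at the last local iterate. We have
\[
g_{s+1}=(I-\eta A)g_s-\eta qA^2\nn(g_s),\quad \Delta=A^{-1}(g_\tau-g_0).
\]
If $\norm{g_s}<2\eta qL^2$, then $\norm{g_{s+1}}\le3\eta qL^2$. Otherwise $g_{s+1}=(I-\pi_s(A))g_s$, where
\[
\pi_s(a)=\eta a+\eta qa^2/\norm{g_s}\in(0,1]\quad\text{on }[\mu,L],
\]
with the second term omitted if $q=0$. In this case $\norm{g_{s+1}}\le\norm{g_s}-\eta q\mu^2$. The bound on $\norm{g_s}$ follows. If the first case ever occurs, then $\norm{g_\tau}\le3\eta qL^2$, which gives (b).

If it never occurs, then $\norm{g_0}\ge\tau\eta q\mu^2$ and $\Delta=-p(A)g_0$ with $ap(a)=1-\prod_{s<\tau}(1-\pi_s(a))$. This function is nondecreasing and obeys the stated bounds. Moreover,
\[
\frac{p(a)}a=\sum_{s<\tau}\frac{\pi_s(a)}{a^2}\prod_{j<s}(1-\pi_j(a))
\]
is a sum of products of nonnegative nonincreasing functions.
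\end{IEEEproof}

\begin{lemma}[Block and Schur Complement]\label{lem:key}
If $\mu I\preceq H\preceq LI$, then for every admissible $p$ and every $g$,
\begin{equation}\label{eq:key}
\ip{S^{-1}g}{p(A)g}\ge c(2-c)\,\ip{A^{-1}g}{p(A)g}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Normalize $\mu L=1$. Then $c\in[\mu,L]$, and we may also assume $p(c)=1$. Let $m(a)=4c-2-a-1/a$, which is nonnegative on $[\mu,L]$. Taking the extractor block of $H+H^{-1}\preceq(4c-2)I$ and using $S\preceq A$ gives
\[
0\preceq E:=S^{-1}-A^{-1}\preceq m(A).
\]
Put $g_\pm=g\pm p(A)g$. Then
\[
4\ip{Eg}{p(A)g}=\ip{Eg_+}{g_+}-\ip{Eg_-}{g_-}\ge-\ip{m(A)g_-}{g_-}.
\]
Admissibility gives $p(a)+1/p(a)\le a/c+c/a$, so
\[
(1-p(a))^2\le p(a)\,\frac{(a-c)^2}{ac}.
\]
Expanding both sides verifies the identity
\[
4c(c-1)^2-m(a)(a-c)^2=\frac{\big(a^2-(3c-1)a+c\big)^2}{a}.
\]
Hence $m(a)(1-p(a))^2\le4(c-1)^2p(a)/a$, and therefore $\ip{Eg}{p(A)g}\ge-(c-1)^2\ip{A^{-1}g}{p(A)g}$. Adding $\ip{A^{-1}g}{p(A)g}$ to both sides proves~\eqref{eq:key}.
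\end{IEEEproof}

The constant in~\eqref{eq:key} is attained for every $\kappa$. Put $b=\sqrt{2c(c-1)}$ and, in the variables $(\phi_1,\phi_2,h)$, let
\begin{equation}\label{eq:H}
H=\begin{pmatrix}c&b&c-1\\ b&2c-1&b\\ c-1&b&c\end{pmatrix}.
\end{equation}
Its eigenvalues are $1$ and $2c-1\pm\sqrt2\,b=\kappa^{\pm1/2}$. Its inverse is obtained by changing the sign of $b$. For the first basis vector $e_1$ we get
\begin{equation}\label{eq:tight}
\ip{S^{-1}e_1}{Ae_1}=c^2-b^2=c(2-c),
\end{equation}
which is equality in~\eqref{eq:key} for $p(a)=a$. The lemma and this example give the two sides of the threshold.

\begin{theorem}[Below the Threshold]\label{th:below}
Let the losses be quadratic and satisfy Assumptions~\ref{as:cond} and~\ref{as:shared} with $\kappa<17+12\sqrt2$. For every $q\ge0$, $\tau\ge1$, and $\eta\le1/(2L)$, the updates of Algorithm~\ref{alg} are $(\gamma,\beta,r_0)$-aligned with
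\[
\gamma=\frac{c(2-c)}{2\kappa^2},\quad
\beta=\frac{\min\{1,\eta\tau L\}}{4\kappa},\quad
r_0=\frac{4\zeta+24\kappa^2\eta Lq}{\gamma}.
\]
\end{theorem}

\begin{theorem}[Above the Threshold]\label{th:above}
Let $\kappa>17+12\sqrt2$. There are two quadratic problems satisfying Assumptions~\ref{as:cond} and~\ref{as:shared} with $\zeta=0$, each with $d=3$, scalar heads, and four equally frequent client types, and there are $a_0,\eta_0,\tau_0>0$ depending only on $\kappa$, such that the following hold even when $\sigma=0$.
\begin{enumerate}
\item[(i)] Let $q>0$, $\tau\ge1$, and $\eta L\le\eta_0$. One of the problems has an initial point from which $\norm{x^t}\ge a_0q$ for all $t$, for every sequence $(C_t)$.
\item[(ii)] Let $q\ge0$, $\eta L\le1/2$, and $\eta\tau L\ge\tau_0$. The second problem has an initial point from which $\norm{x^t}\to\infty$ whenever $\sum_tC_t=\infty$.
\item[(iii)] Let $q>0$, $\tau=1$, and $\eta L\le\eta_0$. For every constant threshold $C$, except possibly one value, the first problem has a locally exponentially attracting fixed point with $\norm x\ge a_0q$.
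\end{enumerate}
\end{theorem}
\begin{IEEEproof}[Proofs]
See Appendices~\ref{app:below} and~\ref{app:above}.
\end{IEEEproof}

\begin{remark}
Let $\zeta=0$, fix $q>0$, and let $\eta\to0$ with $\tau$ arbitrary. The attainable error tends to zero below $\kappa_{\rm Q}$. Above $\kappa_{\rm Q}$ it remains at least $a_0q$ in the worst case. By (ii), the same threshold governs FedRep with long local training, even without SAM.

The fixed point in (iii) has a nonzero gradient and does not depend on $\eta$. The SAM term in~\cite[Theorem 1]{source} vanishes with the learning rate, so that bound cannot hold as stated for fixed $q$. Its bounded-gradient assumption is met by modifying our losses outside a large ball.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:below} treats each client separately, so alignment holds for any sampled cohort. It also tolerates a head at distance $\varepsilon_h$ from its optimum. Since $\norm{S^{-1}H_{\phi h}}\le\kappa$, this only replaces $\zeta$ by $\zeta+\kappa\varepsilon_h$.
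\end{remark}

\subsubsection{General Losses}
By \emph{exact local training} we mean the update $\Delta_i=\arg\min_\phi F_i(\phi,h_i)-\phi^t$. It is the limit of Algorithm~\ref{alg} as $\tau\to\infty$ with $q=0$ and $\eta\le1/L$. On quadratics it corresponds to $p(a)=1/a$. The next result shows that quadratics are not its worst case.

\begin{theorem}[Threshold for General Losses]\label{th:general}
Consider exact local training under Assumptions~\ref{as:cond} and~\ref{as:shared}. If $\kappa<9+4\sqrt5$, the updates are $(\gamma,1/(2\kappa),2\zeta/\gamma)$-aligned for some $\gamma>0$ depending only on $\kappa$. If $\kappa\ge9+4\sqrt5$, there is a problem with two client types and $\zeta=0$ in which the clipped updates sum to zero at a point $\phi\ne\phi^*$, for every $C$.
\end{theorem}
\begin{IEEEproof}
Normalize $L=z$ and $\mu=1/z$, and put $w=z+1/z$ and $v=z-1/z$. Fix a client and move its minimizer to the origin. Let $x$ be the current extractor, $h$ the trained head, and $-y$ the update. For some vectors $g$ and $k$, the points
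\[
\theta_0=(0,0),\qquad\theta_1=(x,h),\qquad\theta_2=(x-y,h)
\]
have gradients $(0,0)$, $(g,0)$, and $(0,k)$. In particular, $\mu\norm x\le\norm g\le L\norm y$. The quantities of Lemma~\ref{lem:interp} are
\begin{align*}
U_{01}&=w\ip gx-\norm g^2-\norm x^2-\norm h^2,\\
U_{02}&=w\ip kh-\norm k^2-\norm{x-y}^2-\norm h^2,\\
U_{12}&=w\ip gy-\norm g^2-\norm k^2-\norm y^2 .
\end{align*}
They are nonnegative. Summing~\eqref{eq:interp} around the triangle eliminates the function values and gives
\[
U:=U_{01}+U_{02}+U_{12}-v\big(\ip kh-\ip g{x-y}\big)\ge0 .
\]
Define $Q(a,a')=z\norm a^2-(z-1)^2\ip a{a'}+2(z-1)\norm{a'}^2$. Expanding, with $w+v=2z$ and $(z-1)w-v=(z-1)^2$, yields
\begin{multline}\label{eq:cert}
(z^2-1)\ip xy=U+(z-2)(U_{02}+U_{12})\\
+Q(h,k)+Q(g-x,y).
\end{multline}

Suppose that $\kappa<\kappa_{\rm G}$, that is, $z<2+\sqrt5$. In bounding the angle we may enlarge $L$ before normalizing, so assume $z\ge2$. The form $Q$ is positive definite because
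\[
(z-1)^3-8z=(z+1)(z^2-4z-1)<0 .
\]
So~\eqref{eq:cert} bounds $\ip xy$ below by a positive multiple of $\norm y^2$. Since $\norm y\ge\norm x/\kappa$, we obtain $\ip xy\ge2\gamma\norm x\norm y$ for some $\gamma=\gamma(\kappa)\in(0,1/2]$.

Here $x=\phi-\phi_i^*$. We use the elementary bound
\begin{equation}\label{eq:unit}
\norm{\nn(a)-\nn(a')}\le2\norm{a-a'}/\norm a .
\end{equation}
If $\norm{\phi-\phi^*}\ge2\zeta/\gamma$, it shows that the cosine between $\phi-\phi^*$ and $y$ is at least $\gamma$. Also $\norm y\ge\norm{\phi-\phi^*}/(2\kappa)$. Thus every update is clipped to length $C$ when $C\le\beta\norm{\phi-\phi^*}$, and alignment follows.

For the converse it suffices to take $z=2+\sqrt5$, so that $w=2\sqrt5$ and $v=4$. With $m=\sqrt5-1$, choose
\[
x=(\sqrt2,0),\quad y=(0,1),\quad g=(\sqrt2,m),\quad h=m,\quad k=1,
\]
and $(f_0,f_1,f_2)=(0,m,m/2)$. Then $U_{02}=U_{12}=0$ and $U_{01}=8(\sqrt5-2)$, and all three conditions~\eqref{eq:interp} hold with equality. Lemma~\ref{lem:interp} supplies a loss $F$ with these data. Give half of the clients $F$ and the others $F(\phi_1,-\phi_2,h)$. Both losses are minimized at the origin. At $\phi=x$ their updates are $-y$ and $y$, which cancel after clipping.
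\end{IEEEproof}

\subsection{Privacy Analysis}
Alignment allows the clipping threshold, and hence the noise, to shrink geometrically.

\begin{theorem}[Private Convergence]\label{th:private}
Let the updates be $(\gamma,\beta,r_0)$-aligned. Fix $\omega\in(0,1)$, $R_0\ge2\norm{x^0}$, and $\alpha>0$ with $4r_0\le\alpha\le R_0/3$. Put
\[
k=\min\{\beta/4,\gamma/32\},\quad R_t=R_0(1-k\gamma/8)^t,\quad C_t=kR_t.
\]
Let $T$ be the first $t$ with $R_t\le\alpha$, and let $D=2d+4\log(2T/\omega)$. If $\sigma^2\le\gamma N^2/(32kD)$, then $\norm{x^T}\le\alpha$ with probability at least $1-\omega$. The choice $\sigma^2=2T/\rho$ is $\rho$-zCDP on all inputs, and it meets this condition when
\begin{equation}\label{eq:N}
N\ge\frac{24}{\gamma}\sqrt{\frac{D\log(R_0/\alpha)}{\rho}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The clipped sum has sensitivity $2C_t$, so Lemma~\ref{lem:dp} gives $2T/\sigma^2$-zCDP. Also $kT\le(8/\gamma)\log(R_0/\alpha)+k\le(9/\gamma)\log(R_0/\alpha)$, so~\eqref{eq:N} implies the condition on $\sigma$. The accuracy bound is proved in Appendix~\ref{app:private}.
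\end{IEEEproof}

\begin{remark}
For fixed $\kappa$, the bound~\eqref{eq:N} is optimal up to constants and the logarithmic term in $D$. This follows from the packing argument of~\cite{bun}. Give every client the loss $\frac12\norm{\phi-\phi^*}^2+\frac12h^2$, and let $\phi^*$ range over a $3\alpha$-separated set of at least $(R_0/6\alpha)^d$ points within distance $R_0/2$ of $\phi^0$. By Lemma~\ref{lem:dp} and Fano's inequality, any $\rho$-zCDP algorithm with success probability $1/2$ needs $\rho N^2\ge\frac d2\log\frac{R_0}{6\alpha}-\log2$.
\end{remark}

\section{Performance Evaluation}\label{sec:eval}
Theorem~\ref{th:above} locates the threshold using noiseless trajectories. We now compare DP$^2$-FedSAM with its baselines on an ill-conditioned problem, with noise present. The comparison is by proof, and no simulation is involved.

\subsection{Setup}
Let $0<\lambda\le1/400$. Half of the clients have each of the losses
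\begin{equation}\label{eq:reg}
\begin{aligned}
F_1&=\tfrac\lambda2\phi_1^2+\tfrac12(\phi_1-3\phi_2+h)^2,\\
F_2&=\tfrac\lambda2\phi_2^2+\tfrac12(\phi_2-3\phi_1+h)^2 .
\end{aligned}
\end{equation}
This is linear regression with a shared slope $\phi$ and a personal intercept $h$. A client of the first type holds the two covariates $(1\pm\sqrt\lambda,-3)$ with zero labels, and the second type is its mirror image. Both losses are convex, $12$-smooth, and minimized at the origin. The average refitted loss is $\frac\lambda4\norm\phi^2$. All methods take one local step.

\subsection{Results}
\begin{theorem}[Failure of the Combination]\label{th:fail}
Run Algorithm~\ref{alg} on~\eqref{eq:reg} with $\tau=1$, $q>0$, $\eta\le1$, and any thresholds $(C_t)$, from any $\phi^0$ with positive coordinates. Put $w^t=\min\{\eta q,C_t/4\}$, and suppose that
\[
N\ge20\,\sigma\sqrt{2\log(4T/\omega)}\,\max_{t<T}C_t/w^t .
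\]
Then, with probability at least $1-\omega$, for all $t\le T$,
\[
\norm{\phi^t}\ge\min\Big\{\frac q{40\lambda},\ \norm{\phi^0}_\infty+\frac12\sum_{j<t}w^j\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fail}.
\end{IEEEproof}

The initial point may be arbitrarily close to the optimum, and adding clients does not help. Once $\sum_jw^j$ is large enough, the excess loss is at least $q^2/(6400\lambda)$. This is unbounded as $\lambda\to0$, although the SAM radius and the smoothness are fixed.

\subsection{Ablation Study}
We consider three variants: removing SAM, removing personalization, and using refitted SAM. On convex quadratics with a common minimizer and $\tau=1$, all three have updates of the form
\begin{equation}\label{eq:abl}
\Delta_i=-\eta\big(S_ix+qS_i\,\nn(S_ix)\big).
\end{equation}
In the first variant $q=0$. In the second, $x$ is the error of the whole model and $S_i$ is the whole Hessian.

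\begin{theorem}[Success of the Variants]\label{th:ablation}
Suppose that $0\preceq S_i\preceq LI$ and $\frac1N\sum_iS_i\succeq\bar\mu I\succ0$. For all $q\ge0$ and $\eta>0$, the updates~\eqref{eq:abl} are $(\bar\mu/L,\eta L,0)$-aligned.
\end{theorem}
\begin{IEEEproof}
Since $\norm{S_ix}\ge\ip x{S_ix}/\norm x$, we have
\[
\ip x{-\Delta_i}=\eta\ip x{S_ix}+\eta q\norm{S_ix}\ge\eta\ip x{S_ix}\frac{\norm x+q}{\norm x}.
\]
Also $\norm{\Delta_i}\le\eta L(\norm x+q)$. If $C\le\eta L\norm x$, clipping therefore multiplies $\Delta_i$ by at least $C/(\eta L(\norm x+q))$. Hence $\ip x{-\clip(\Delta_i,C)}\ge C\ip x{S_ix}/(L\norm x)$. Averaging over $i$ finishes the proof.
\end{IEEEproof}

On~\eqref{eq:reg}, the variants with personal heads have $\bar\mu=\lambda/2$. Without personal heads, the average Hessian has the quadratic form
\[
\tfrac\lambda2\norm\phi^2+(h-\phi_1-\phi_2)^2+4(\phi_1-\phi_2)^2\ge\tfrac\lambda{10}(\norm\phi^2+h^2).
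\]
By Theorem~\ref{th:private}, each of the three variants reaches any accuracy $\alpha$ with $\tilde{\mathcal O}(\lambda^{-1}\sqrt{\log(1/\alpha)/\rho})$ clients. The failure in Theorem~\ref{th:fail} is therefore caused by taking the SAM step with a frozen personal head.

\section{Related Work}\label{sec:related}
\subsection{Partial Personalization and Privacy}
The alternation between head and extractor comes from FedRep~\cite{fedrep}, whose theory uses one extractor step in a linear model. Shen et al.~\cite{centaur} give a private version. Pillutla et al.~\cite{pillutla} and Chen et al.~\cite{chen} treat nonconvex losses with learning rates that shrink with the number of local steps. The closest setting to ours is that of Mishchenko et al.~\cite{ffgg}, who assume a common optimal extractor and refit the heads. They prove convergence when each client sends one shared gradient. Our thresholds determine when that gradient can be replaced by local training with a frozen head.

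Local training is known to shift the fixed points of FedAvg when client minimizers differ~\cite{fedsplit}. This effect has been analyzed through spectral filters~\cite{charles,wang}, a viewpoint we borrow. The failure studied here occurs although the minimizers agree. Shrinking the sensitivity as the iterates approach a common minimizer is an idea of Asi et al.~\cite{asi}, who study the population risk, and geometric step sizes go back to work such as~\cite{goffin}. Theorem~\ref{th:private} adapts these ideas to aligned updates.

\subsection{Sharpness-Aware Minimization}
Before~\cite{source}, Shi et al.\ used SAM under client-level DP~\cite{dpfedsam} and applied it to the shared block in decentralized personalized FL~\cite{dfedalt}. Bartlett et al.~\cite{bartlett} describe the oscillation of SAM on a quadratic, which accounts for the $\mathcal O(\eta q)$ term in Lemma~\ref{lem:filter}. Si and Yun~\cite{siyun} show that a fixed radius can prevent convergence in several settings without personal parameters. In our examples the losses are convex quadratics with a common minimizer, where one-step SAM without heads converges by Theorem~\ref{th:ablation}.

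\subsection{Matrix Inequalities and Worst-Case Analysis}
The bound $A+\mu LS^{-1}\preceq(L+\mu)I$ is the standard step in the matrix Kantorovich inequality~\cite{marshall}. Strang~\cite{strang} bounds the Jordan product of two unrelated matrices, and Lin~\cite{lin} bounds $AS^{-1}+S^{-1}A$ from above. We are not aware of an earlier statement of the sharp lower bound in Lemma~\ref{lem:key}. The proof of Theorem~\ref{th:general} follows the performance estimation method of~\cite{drori,thg}.

\section{Conclusion}\label{sec:conc}
Clients that agree on the optimal extractor can still push the shared model away from it. With a frozen personal head, this is possible above condition number $17+12\sqrt2$ for quadratics, and from $9+4\sqrt5$ on for general losses with exact local training. Below these values, clipped and noisy training is nearly optimal in the number of clients. Our results concern convex losses and exact gradients, and do not dispute the neural network experiments of~\cite{source}. We leave open the boundary case $\kappa=\kappa_{\rm Q}$, the threshold for finitely many local steps on nonquadratic losses, and the effect of minibatch noise.

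\newpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{th:below}}\label{app:below}
Fix $x\ne0$ with $\norm x\ge r_0$ and a client $i$. Put $x_i=\phi-\phi_i^*$ and $g=Sx_i$. Since $\gamma\le1/2$, we have $\zeta\le\gamma\norm x/4\le\norm x/8$, so $\norm{x_i}\ge\frac78\norm x$.

Let $p$ be the function in case (a) of Lemma~\ref{lem:filter}, or $p(a)=1/a$ in case (b). Put $P=p(A)g$ and $p_{\min}=\min_{[\mu,L]}p$. In both cases $p$ is admissible, so $\norm P\le\kappa p_{\min}\norm g$. Also $\norm{x_i}\le\norm g/\mu$. Lemma~\ref{lem:key} gives
\[
\ip{x_i}{P}\ge c(2-c)\frac{p_{\min}\norm g^2}{L}\ge\frac{c(2-c)}{\kappa^2}\norm{x_i}\norm P=2\gamma\norm{x_i}\norm P .
\]
In case (a), $\Delta_i=-P$. In case (b), $\norm P\ge\norm{x_i}/\kappa\ge\norm x/(2\kappa)$, and so
\[
\norm{\Delta_i+P}\le3\kappa\eta Lq\le\frac{\gamma\norm x}{8\kappa}\le\frac\gamma4\norm P .
\]
By~\eqref{eq:unit}, replacing $x_i$ by $x$ and $P$ by $-\Delta_i$ changes the cosine by at most $\gamma/2$ each. Hence $\ip x{\nn(\Delta_i)}\le-\gamma\norm x$.

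In both cases $p(a)\ge(1-(1-\eta a)^\tau)/a$. The right side is nonincreasing in $a$, so
\[
p_{\min}\ge\frac{1-e^{-\eta\tau L}}L\ge\frac{\min\{1,\eta\tau L\}}{2L},\qquad
\norm{\Delta_i}\ge\tfrac78\norm P\ge(\tfrac78)^2p_{\min}\mu\norm x\ge\beta\norm x .
\]
For $C\le\beta\norm x$ we therefore have $\clip(\Delta_i,C)=C\,\nn(\Delta_i)$, which proves alignment. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:above}}\label{app:above}
\subsection{The Two Problems}
Normalize $\mu L=1$. Now $c>2$. Let $F$ be the quadratic form with Hessian~\eqref{eq:H} in $(\phi_1,\phi_2,h)$, plus $\frac12\phi_3^2$. Then
\[
A=\begin{pmatrix}c&b&0\\ b&2c-1&0\\0&0&1\end{pmatrix},\qquad
S^{-1}=\begin{pmatrix}c&-b&0\\ -b&2c-1&0\\0&0&1\end{pmatrix}.
\]
Define the axes $u_1=\nn(S^{-1}e_1)$ and $u_2=\nn(S^{-1}Ae_1)$. The vector $S^{-1}Ae_1=(c(2-c),\,b(c-1),\,0)$ has norm greater than $2$. By~\eqref{eq:tight},
\begin{equation}\label{eq:axes}
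\nn(Su_1)=e_1,\qquad a_1:=-\ip{u_1}{Ae_1}>0,\qquad
\norm{A^{-1}Su_2}\le\tfrac12,\qquad a_2:=-\ip{u_2}{A^{-1}Su_2}\in(0,\tfrac12].
\end{equation}
The first problem uses $u=u_1$ and the second uses $u=u_2$. Let $M$ be the rotation by $\pi/2$ about $u$. The client types are $F(M^j\phi,h)$ for $j=0,1,2,3$. All are minimized at the origin.

Let $\Delta(\phi)$ be the update of type $0$. The update of type $j$ is $M^{-j}\Delta(M^j\phi)$. At $\phi=yu$ the four updates have equal norms, and their average is $f(y)u$ with $f(y)=\ip{\Delta(yu)}u$. On this line the iteration is thus
\[
y^{t+1}=y^t+\vartheta_tf(y^t),\qquad\vartheta_t=\min\{1,C_t/\norm{\Delta(y^tu)}\}\in(0,1].
\]

\subsection{Proof of (i)}
It suffices to find $Y$, equal to $q$ times a positive constant depending only on $\kappa$, such that
\begin{equation}\label{eq:trap}
f(y)\ge0\ \text{ for }Y/4\le y\le Y,\qquad |f(y)|\le\tfrac34y\ \text{ for }y\ge Y .
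\end{equation}
The half-line $[Y/4,\infty)$ is then invariant. We take $\eta_0\le1/2$ and distinguish two cases, using a small constant $\varepsilon_0=\varepsilon_0(\kappa)$.

\emph{Case $\eta\tau L\le\varepsilon_0$.} Use the first problem and $Y=a_1q/(2L)$. Write $W(g)=g+qA\,\nn(g)$, so that $\Delta=-\eta\sum_{s<\tau}W(g_s)$ with $g_0=ySu$. Lemma~\ref{lem:filter} gives $\norm{W(g_s)}\le L(y+3q)$. Every local iterate therefore stays within $\varepsilon_0(y+3q)$ of $yu$. For small $\varepsilon_0$ this proves the second part of~\eqref{eq:trap}.

For $Y/4\le y\le Y$, we have $-\ip u{W(g_0)}=a_1q-y\ip u{Su}\ge a_1q/2$. Using~\eqref{eq:unit} and $\norm{g_0}\ge\mu Y/4$,
\[
\norm{W(g_s)-W(g_0)}\le\Big(1+\frac{8qL}{\mu Y}\Big)L\varepsilon_0(Y+3q).
\]
Since $Y/q$ depends only on $\kappa$, we can fix $\varepsilon_0$ so that this is at most $a_1q/4$. Then $f(y)\ge\eta\tau a_1q/4>0$.

\emph{Case $\eta\tau L>\varepsilon_0$.} Use the second problem and $Y=\varepsilon_0q/\kappa^2$. By~\eqref{eq:axes}, both alternatives of Lemma~\ref{lem:filter} give
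\begin{equation}\label{eq:size}
\norm{\Delta(yu)}\le y/2+3\kappa\eta Lq .
\end{equation}
For $y\le Y$ we have $\norm{g_0}\le LY<\tau\eta q\mu^2$, which excludes alternative (a). Thus $f(y)\ge a_2y-3\kappa\eta Lq$. Both parts of~\eqref{eq:trap} hold once $3\kappa\eta_0q\le a_2Y/4$.

\subsection{Proof of (ii)}
On the second problem, Lemma~\ref{lem:filter} and~\eqref{eq:axes} give
\[
\norm{\Delta(yu)+yA^{-1}Su}\le\max\{e^{-\eta\tau\mu}y/2,\ 3\kappa\eta Lq\}.
\]
Let $\tau_0=\kappa\log(1/a_2)$ and $y>6\kappa\eta Lq/a_2$. The right side is then at most $a_2y/2$. So $f(y)\ge a_2y/2$, while $\norm{\Delta(yu)}\le y$ by~\eqref{eq:size}. Starting from such a $y^0$, we get $y^{t+1}-y^t\ge\frac{a_2}2\min\{y^0,C_t\}$. These increments have an infinite sum.

\subsection{Proof of (iii)}
Use the first problem, where $\Delta(\phi)=-\eta W(S\phi)$. The point $\bar\phi=\bar yu$ with $\bar y=a_1q/\ip u{Su}$ is fixed. Put $\bar g=S\bar\phi$ and $\bar W=W(\bar g)$. The vector $\bar W$ is nonzero because $\ip{\bar W}{\bar g}>0$. It is orthogonal to $u$ and to $e_3$, so it is parallel to $u'=\nn((b,c,0))$. The Jacobian of $\phi\mapsto W(S\phi)$ at $\bar\phi$ is
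\[
J=S+\frac q{\norm{\bar g}}A(I-e_1e_1^\top)S ,
\]
which depends only on $\kappa$. It has three properties.
\begin{itemize}
\item $\ip u{Ju}=\ip u{Su}>0$, because $Su$ is parallel to $e_1$.
\item $\ip{u'}{Ju'}=\ip{u'}{Su'}+\frac q{\norm{\bar g}}(Au')_2(Su')_2>0$, because $A$, $S$, and $u'$ have nonnegative entries.
\item $e_3$ is an eigenvector of both $J$ and $J^\top$, with a positive eigenvalue.
\end{itemize}
The Jacobian of $-\clip(\Delta,C)$ at $\bar\phi$ is
\[
K=\eta J\quad\text{if }C>\eta\norm{\bar W},\qquad
K=\frac C{\norm{\bar W}}(I-u'u'^\top)J\quad\text{if }C<\eta\norm{\bar W}.
\]
In both cases $\ip u{Ku}>0$, $\ip{u'}{Ku'}\ge0$, the third property holds for $K$, and $\norm K\le\eta\norm J$. Hence $\bar K=\frac14\sum_jM^{-j}KM^j$ is symmetric, with eigenvalue $\ip u{Ku}$ on $u$ and eigenvalue $\frac12(\ip{u'}{Ku'}+\ip{e_3}{Ke_3})$ on $u^\perp$. For small $\eta_0$, both lie in $(0,1)$. One round has Jacobian $I-\bar K$ at $\bar\phi$, so it is a contraction near $\bar\phi$. \hfill$\blacksquare$

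\section{Accuracy in Theorem~\ref{th:private}}\label{app:private}
Write $x^{t+1}=x^t+C_t(v^t+\nu\xi^t)$, where $\nu=\sigma/N$ and $C_tv^t$ is the average clipped update. Then $\norm{v^t}\le1$ and $k\nu^2D\le\gamma/32$. Put $u_t=\norm{x^t}/R_t$ and $\theta=k\gamma/8\le1/256$. Let $Z_t=\ip{\nn(x^t)}{\xi^t}$, using a fixed unit vector if $x^t=0$. The $Z_t$ are independent standard Gaussians.

By Gaussian concentration, with probability at least $1-\omega/2$ we have $\norm{\xi^t}^2\le D$ for all $t<T$. We work on this event. It gives
\[
k\norm{v^t+\nu\xi^t}^2\le2k+2k\nu^2D\le\gamma/8,\qquad k\norm{v^t+\nu\xi^t}\le\sqrt{k\gamma/8}\le1/16 .
\]
Thus $(1-\theta)u_{t+1}\le u_t+1/16$. In particular, $u_t<1/4$ implies $u_{t+1}\le1/2$, and $u_t\le1$ implies $u_{t+1}\le2$.

Suppose that $1/4\le u_t\le1$ and $t<T$. Then $\norm{x^t}>\alpha/4\ge r_0$ and $C_t\le\beta\norm{x^t}$, so alignment applies. The inequality $\norm{x+y}\le\norm x+\ip{\nn(x)}y+\norm y^2/(2\norm x)$ yields
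\[
(1-\theta)u_{t+1}\le u_t-k\gamma+k\nu Z_t+k\gamma/4 .
\]
Since $\theta u_{t+1}\le k\gamma/4$, we obtain $u_{t+1}-u_t\le k(\nu Z_t-\gamma/2)$.

Assume that $u$ first exceeds $1$ at time $t+1\le T$. Let $s$ be the time just after the last earlier visit to $[0,1/4)$, or $s=0$ if there is none. Then $s\le t$, $u_s\le1/2$, and $u_j\in[1/4,1]$ for $s\le j\le t$. Therefore
\[
\sum_{j=s}^t(\nu Z_j-\gamma/2)>\frac1{2k}.
\]
This is impossible if $\nu=0$. Otherwise, for fixed $s$, the process $\exp\big(\gamma\nu^{-2}\sum_{j=s}^t(\nu Z_j-\gamma/2)\big)$ is a martingale in $t$ with mean one. By the maximal inequality, the displayed event occurs for some $t$ with probability at most $\exp(-\gamma/(2k\nu^2))\le e^{-16D}\le\omega/(2T)$. A union bound over $s$ shows that $\norm{x^T}\le R_T\le\alpha$ with probability at least $1-\omega$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:fail}}\label{app:fail}
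After its head is trained, a client of the first type has gradient $(\lambda\phi_1,0)$. Its update is therefore $-\eta q\sgn(\phi_1)\,(k_1,-3)$, where
\[
k_j=1+\lambda+\lambda|\phi_j|/q .
\]
The second type is symmetric. Clipping replaces the factor $\eta q$ by $w_j=\min\{\eta q,\,C_t/\sqrt{k_j^2+9}\}$. One round is thus
\[
\phi_1^+=\phi_1+\tfrac12\big(3w_2\sgn\phi_2-k_1w_1\sgn\phi_1\big)+n_1,\qquad
\phi_2^+=\phi_2+\tfrac12\big(3w_1\sgn\phi_1-k_2w_2\sgn\phi_2\big)+n_2,
\]
with $n_j\sim\mathcal N(0,C_t^2\sigma^2/N^2)$. Write $w=w^t$. By the condition on $N$ and a union bound, with probability at least $1-\omega$ we have $|n_j|\le w/20$ in every round. We work on this event.

Put $B=q/(4\lambda)\ge100q$. We always have $w_j\le1.3w$, $w_j\le q$, and $k_jw_j\le2q+\lambda|\phi_j|$. If $|\phi_j|\le B$, we also have $1\le k_j\le1.3$ and $w_j\ge w$.

\emph{Escape.} While $\phi\in(0,B]^2$, each coordinate increases by at least $\frac12(3-1.3^2)w-w/20\ge w/2$. Every point with positive coordinates outside this box belongs to
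\[
\mathcal K=\big\{\phi:\ \min\{\phi_1,\phi_2\}\ge-2q,\ \ \phi_1+4\phi_2\ge B/2,\ \ 4\phi_1+\phi_2\ge B/2\big\}.
\]
On $\mathcal K$ the larger coordinate is at least $B/10=q/(40\lambda)$. It remains to show that $\mathcal K$ is invariant.

\emph{No return.} Let $\phi\in\mathcal K$. By symmetry assume $\phi_1\ge\phi_2$, so that $\phi_1\ge10q$. Then
\[
\phi_1^+\ge\phi_1-\tfrac12(5q+\lambda\phi_1)-q/20\ge0.7\phi_1 .
\]
If $\phi_2\ge0$, then $\phi_2^+\ge(1-\lambda/2)\phi_2-q-q/20\ge-2q$. If $-2q\le\phi_2<0$, then $\phi_2$ increases by at least $w/2-w/20$. So the first constraint of $\mathcal K$ is preserved. For the other two there are three cases.
\begin{itemize}
\item If $\phi_1>B$, both linear forms are at least $0.7B-8q\ge B/2$ at $\phi^+$.
\item If $\phi_1\le B$ and $\phi_2>0$, both coordinates increase, as shown above.
\item If $\phi_1\le B$ and $\phi_2\le0$, then $\phi_1\ge B/2$, so $4\phi_1^++\phi_2^+\ge1.4B-2q\ge B/2$. The form $\phi_1+4\phi_2$ changes by
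\[
\tfrac12\big((12-k_1)w_1+(4k_2-3)w_2|\sgn\phi_2|\big)+n_1+4n_2\ge5w-w/4>0 .
\]
\end{itemize}
Hence $\phi^+\in\mathcal K$. \hfill$\blacksquare$

\end{document}
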